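\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,stmaryrd}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill$\boxtimes$\par\medskip}
\newcommand{\N}{{\sf N}}
\newcommand{\B}{{\sf B}}
\renewcommand{\P}{{\sf P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\team}{{\rm team}}
\newcommand{\crowd}{{\rm crowd}}

\title{Blameworthiness of Teams and Crowds in Strategic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much a coalition is to blame for an outcome depends on what prevention would have cost, how likely it was to succeed, and how well the members could coordinate. The paper studies a modal logic with all three parameters. Coalitions use randomized strategies whose worst-case cost is bounded, and a network specifies which members share random signals. The main result is a sound and weakly complete axiomatization for finite games, with finitely many agents and rational, non-strict thresholds. Apart from basic modal principles, it has a single axiom schema, which is a form of Nash's equilibrium existence theorem. For each fixed set of agents, satisfiability is NP-complete.
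\end{abstract}

\section{Introduction}

In August 2014, a commuter slipped while boarding a train at Stirling station in Perth, and his leg became wedged between the carriage and the platform. The station staff lined up dozens of passengers, who pushed together and tilted the carriage far enough to release him. Suppose that nobody had been there to give the signal and that the rescue had failed. Would the passengers deserve as much blame as a trained crew? Held~\cite{held} raised questions of this kind about ``random collections'' of individuals. A common signal is especially valuable when a group must also be unpredictable. Imagine a building with two gates and two guards, where it takes both guards to stop an intruder. Guards who see the same coin can stop him with probability $1/2$. Guards who toss separate coins can guarantee only $1/4$. We call the first group a \emph{team} and the second a \emph{crowd}.

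Kagan~\cite{kagan} examined the view that morality can demand only a limited sacrifice. Halpern and Kleiman-Weiner~\cite{hk} defined a degree of blameworthiness from both the cost and the probability of prevention, and Friedenberg and Halpern~\cite{fh} extended it to groups. Building on~\cite{nt}, Cao and Naumov~\cite{cn} axiomatized blameworthiness graded by cost. They mention probability as another measure, but in their logic prevention is always certain and strategies are pure.

With pure strategies, the main law of coalition power is that disjoint coalitions can combine their strategies~\cite{pauly}. Randomization brings laws of a different kind. Two opposing teams obey the minimax theorem. Crowds do not~\cite{vsk,sv}, but they obey another law: if $n\ge2$ agents have mutually exclusive goals, then there is an agent whose chance of success the others can hold to $1/n$ without sharing any signal. Yet another law says that what a team can do with certainty a crowd can do as well. What is the full list of such laws?

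We answer this question for the modality $\B^{s,t,p}_H\phi$. It says that $\phi$ is true, but that a coalition with network of shared signals $H$ could have prevented $\phi$ with probability at least $p$, spending at most $s$, provided that the others spend at most $t$. The case $p=1$, $t=\infty$ is the modality of~\cite{cn}. Our games are finite and our thresholds are rational. We prove that all valid formulae follow from basic modal principles and one schema, the Equilibrium axiom (Theorem~\ref{completeness}). This axiom is sound by Nash's theorem~\cite{nash}, and its soundness in turn implies Nash's theorem (Proposition~\ref{converse}). The core of the proof is a realization theorem: a finite list of abilities and inabilities holds in some game whenever certain explicit systems of linear inequalities are solvable (Theorem~\ref{realization}). It also yields completeness for deterministic games, with one more axiom, and for a next-time logic of multi-state systems. It shows as well that satisfiability is NP-complete for each fixed set of agents.

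To the best of our knowledge, these are the first completeness theorems for a logic of randomizing coalitions. Naumov and Ros~\cite{nr} axiomatized the power of \emph{pure} strategies to avoid failure states with a given probability. Probabilistic alternating-time logic~\cite{cl} has been studied mainly through model checking. Brice, Henzinger, and Thejaswini~\cite{dicey} introduced games with networks of shared randomness, and Brice et al.~\cite{alone,limit} introduced a temporal logic that distinguishes individual from shared randomization. Those works analyze a given game, whereas we ask what holds in all games. Our proof borrows the voting construction of~\cite{pauly,cn} and the use of linear inequalities in probability logic~\cite{scott,fhm,hm}. It detects shared signals by Finner's inequality~\cite{finner}, as is done for physical networks in~\cite{renou}.

Section~\ref{syntax} introduces the language and its meaning, and Section~\ref{axioms} presents the axioms. Sections~\ref{sound} and~\ref{complete} contain the proofs of soundness and completeness. Section~\ref{consequences} derives the remaining results, and Section~\ref{conclusion} lists open questions.

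\section{Syntax and Semantics}\label{syntax}

Fix a set $\A$ of $n$ agents, $1\le n<\infty$, and a countable set of propositional variables. The complement of a coalition $C\subseteq\A$ is denoted by $\overline C$.

\begin{definition}
A network on a coalition $C$ is a nonempty family $H$ of sets that is closed under subsets and satisfies $\bigcup H=C$.
\end{definition}
Informally, $e\in H$ means that the agents in $e$ have a common random signal. The largest network on $C$ is $\team(C)$, the family of all subsets of $C$. The smallest is $\crowd(C)$, the family of subsets with at most one element. In subscripts, $\varnothing$ stands for the only network on the empty coalition.

\begin{definition}
Formulae are given by the grammar
$$\phi:=v\;|\;\neg\phi\;|\;\phi\to\phi\;|\;\N\phi\;|\;\B^{s,t,p}_H\phi,$$
where $v$ is a variable, $H$ is a network, each of $s$ and $t$ is a non-negative rational or $\infty$, and $p\in(0,1]$ is rational.
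\end{definition}
The formula $\N\phi$ says that $\phi$ holds throughout the game. The other Boolean connectives are abbreviations.

\begin{definition}
A game is a tuple $(\Delta,\|\cdot\|,d_0,\Omega,\mu,\pi)$, where
\begin{enumerate}
\item $\Delta$ is a finite set of actions, and each $d\in\Delta$ has a real cost $\|d\|\ge0$,
\item $d_0\in\Delta$ is an action of cost zero,
\item $\Omega$ is a finite set of outcomes,
\item $\mu_\delta$ is a lottery (a probability distribution) on $\Omega$ for each profile $\delta\in\Delta^\A$,
\item $\pi$ assigns to each variable a set of plays, a play being a pair $(\delta,\omega)$ with $\mu_\delta(\omega)>0$.
\end{enumerate}
The game is deterministic if each lottery $\mu_\delta$ is concentrated on one outcome.
\end{definition}
The cost of a profile $\gamma\in\Delta^C$ is $\|\gamma\|=\sum_{a\in C}\|\gamma(a)\|$.

\begin{definition}
Let $H$ be a network on $C$. An $H$-strategy is a distribution on $\Delta^C$ generated as follows. Independent, finitely valued signals $Z_e$, $e\in H$, are drawn, and each agent $a\in C$ chooses an action as a function of the signals $Z_e$ with $a\in e$. The cost of the strategy is the largest cost of a profile in its support.
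\end{definition}
Every profile of $C$ is an $H$-strategy, and every distribution on $\Delta^C$ is a $\team(C)$-strategy. We use the worst-case cost because a limit on sacrifice should hold however the coins fall. A strategy of $C$, a profile of $\overline C$, and the lotteries $\mu_\delta$ together determine a random play.

\begin{definition}\label{sat}
Satisfaction at a play $(\delta,\omega)$ is defined by the usual clauses for $\neg$ and $\to$, and by the following:
\begin{enumerate}
\item $(\delta,\omega)\Vdash v$ if $(\delta,\omega)\in\pi(v)$,
\item $(\delta,\omega)\Vdash\N\phi$ if $\phi$ is satisfied at all plays,
\item $(\delta,\omega)\Vdash\B^{s,t,p}_H\phi$ if $(\delta,\omega)\Vdash\phi$ and the following condition holds:

$(*)$ there is an $H$-strategy of cost at most $s$ such that, against each profile of the other agents of cost at most $t$, the random play falsifies $\phi$ with probability at least $p$.
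\end{enumerate}
A formula is valid if it is satisfied at all plays of all games.
\end{definition}

Figure~\ref{guards} shows the guard example, which is a standard one in the study of team games. Agents $a_1$ and $a_2$ are the guards and $a_3$ is the intruder. Going to either gate costs $1$ and staying at home costs $0$. Consider a play that ends in a breach, and let $C=\{a_1,a_2\}$. The formula $\B^{2,\infty,p}_H\,\mathit{breach}$ holds for $H=\team(C)$ exactly when $p\le1/2$, and for $H=\crowd(C)$ exactly when $p\le1/4$. With a sacrifice limit below $2$, it fails for every $p$.

\begin{figure}[ht]
\centering
\begin{tabular}{lll|c}
$\delta(a_1)$&$\delta(a_2)$&$\delta(a_3)$&outcome\\\hline
any&any&home&safe\\
left&left&left&safe\\
right&right&right&safe\\
\multicolumn{3}{c|}{all other profiles}&breach
\end{tabular}
\caption{Two guards and an intruder.}\label{guards}
\end{figure}

If $p=1$, then any profile in the support of a successful strategy is itself successful. Hence $\B^{s,\infty,1}_H$ has the meaning of $\B^s_C$ in~\cite{cn}. A finite $t$ expresses that a coalition is not excused merely because others could have defeated it at an extravagant cost. Unlike in~\cite{hk}, the probability $p$ is a guarantee and does not depend on anyone's beliefs.

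We write $\P^{s,t,p}_H\phi$, read ``can prevent'', for $\N(\phi\to\B^{s,t,p}_H\phi)$.

\begin{lemma}\label{prevent}
The formula $\P^{s,t,p}_H\phi$ is satisfied at a play iff condition $(*)$ holds.
\end{lemma}
\begin{proof}
Condition $(*)$ does not depend on the play. This proves the lemma if $\phi$ is true at some play. Otherwise the formula holds vacuously, and $(*)$ is witnessed by the profile in which every member chooses $d_0$.
\end{proof}

\section{Axioms}\label{axioms}

The inability of one coalition is an ability of its complement to respond. The next definition treats the two cases together.

\begin{definition}\label{claim}
A positive claim is a formula $\P^{s,t,p}_H\phi$, and a negative claim is the negation of such a formula. If $H$ is a network on $C$, then the claim $i$ has the following attributes:
\begin{center}
\begin{tabular}{l|ccccccc}
&group&used network&price&tolerated network&limit&goal&level\\
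&$G_i$&$E_i$&$c_i$&$T_i$&$\ell_i$&$\chi_i$&$q_i$\\\hline
positive&$C$&$H$&$s$&$\team(\overline C)$&$t$&$\neg\phi$&$p$\\
negative&$\overline C$&$\team(\overline C)$&$t$&$H$&$s$&$\phi$&$1-p$
\end{tabular}
\end{center}
As an exception, if $G_i=\varnothing$, then $c_i=0$ and $T_i=\team(\A)$.
\end{definition}
Note that $E_i$ is always a network on $G_i$, and $T_i$ is a network on $\overline{G_i}$.

\begin{lemma}\label{meaning}
\begin{enumerate}
\item A positive claim $i$ is true iff there is an $E_i$-strategy of cost at most $c_i$ that gives $\chi_i$ probability at least $q_i$ against each profile of $\overline{G_i}$ of cost at most $\ell_i$.
\item A negative claim $i$ is true iff, against each $T_i$-strategy of cost at most $\ell_i$, some profile of $G_i$ of cost at most $c_i$ gives $\chi_i$ probability greater than $q_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
This restates Lemma~\ref{prevent}, except when $G_i=\varnothing$. In that case the only profile of $G_i$ costs zero. Also, by averaging, the condition in item 2 holds for all strategies of a network on $\A$ iff it holds for all profiles of cost at most $\ell_i$. So the choice of the network is immaterial.
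\end{proof}

\begin{definition}\label{compatible}
Claim $i$ tolerates claim $j$ if $E_j\subseteq T_i$. A finite set $J$ of claims is compatible if
\begin{enumerate}
\item the groups of distinct claims in $J$ are disjoint,
\item $\sum_{j\in J\setminus\{i\}}c_j\le\ell_i$ for each $i\in J$,
\item any two distinct negative claims in $J$ tolerate each other.
\end{enumerate}
A positive claim of $J$ is exposed in $J$ if some negative claim of $J$ does not tolerate it.
\end{definition}

A linear inequality between the truth values of finitely many formulae is a Boolean condition on them. We write the inequality inside $\llbracket\cdot\rrbracket$ to denote this condition in disjunctive normal form. For example, $\llbracket\phi+\psi-1\le0\rrbracket$ is equivalent to $\neg(\phi\wedge\psi)$.

The system has all propositional tautologies and the following axioms:
\begin{enumerate}
\item Truth: $\N\phi\to\phi$ and $\B^{s,t,p}_H\phi\to\phi$,
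\item Distributivity: $\N(\phi\to\psi)\to(\N\phi\to\N\psi)$,
\item Negative Introspection: $\neg\N\phi\to\N\neg\N\phi$,
\item None to Blame: $\neg\B^{0,\infty,1}_\varnothing\phi$,
\item Fairness: $\B^{s,t,p}_H\phi\to\P^{s,t,p}_H\phi$,
\item Equilibrium:
$$\N\Big\llbracket\lambda_0+\sum_{i\in J}\lambda_i(\chi_i-q_i)\le0\Big\rrbracket\wedge\N\Big\llbracket\sum_{i\in J}\lambda'_i(\chi_i-q_i)\le0\Big\rrbracket\to\neg\bigwedge J,$$
where $J$ is a compatible set of claims and $\lambda_0,\lambda_i,\lambda'_i$ are non-negative rationals such that
\begin{enumerate}
\item $\lambda_0>0$, or $\lambda_i>0$ for some negative claim $i$,
\item $\lambda'_i=0$ for each negative claim $i$, and $\lambda'_i=\lambda_i$ for each exposed claim $i$.
\end{enumerate}
\end{enumerate}
The inference rules are Modus Ponens and Necessitation (from $\phi$ infer $\N\phi$). We write $\vdash\phi$ if $\phi$ is derivable.

Axioms 1--5 are adapted from~\cite{nt,cn}. The Equilibrium axiom says that compatible claims can be honored by a single random play. Its first premise certifies that no random play could honor them all. If no claim is exposed, one can take all $\lambda'_i=0$, and the second premise is trivially true. An exposed claim relies on signals that some negative claim knows nothing about. The second premise certifies that there is so little slack that the values of these signals do not matter.

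The next lemma gives four sample derivations. Its first item is a probabilistic form of the Joint Responsibility axiom of~\cite{cn}. The other three are the laws mentioned in the introduction.

\begin{lemma}\label{examples}
The following formulae are derivable.
\begin{enumerate}
\item $\P^{s,t+s',p}_H\phi\wedge\P^{s',t+s,p'}_{H'}\psi\to\P^{s+s',t,p+p'-1}_{H\cup H'}(\phi\vee\psi)$, where $H$ and $H'$ are networks on disjoint nonempty coalitions and $p+p'>1$.
\item $\P^{s,t,p}_{\team(C)}\phi\vee\P^{t,s,1-p}_{\team(\overline C)}\neg\phi$, where $p<1$.
\item $\N\llbracket\sum_{a\in\A}\phi_a-1\le0\rrbracket\to\bigvee_{a\in\A}\P^{\infty,\infty,1-q_a}_{\crowd(\A\setminus\{a\})}\phi_a$, where the rationals $q_a\in[0,1)$ sum to $1$.
\item $\P^{s,t,1}_{\team(C)}\phi\to\P^{s,t,1}_{\crowd(C)}\phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each case let $J$ consist of the $\P$-formulae in the antecedent and the negations of the other $\P$-formulae. This set is compatible. Take $\lambda_0=0$ and all $\lambda_i=1$. In items 1--3 no claim is exposed, and we take all $\lambda'_i=0$. In item 4 we take $\lambda'_i=1$ for the positive claim, so the second inequality is $(\neg\phi)-1\le0$, a tautology. The first inequality is the premise of item 3. In items 1, 2, and 4 it is, respectively,
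$$(\neg\phi)+(\neg\psi)+(\phi\vee\psi)-2\le0,\qquad\phi+(\neg\phi)-1\le0,\qquad(\neg\phi)+\phi-1\le0,$$
and these are tautologies. Apply Necessitation and the Equilibrium axiom.
\end{proof}

\section{Soundness}\label{sound}

The axioms for $\N$ and the Truth axiom for $\B$ are immediate from Definition~\ref{sat}. Fairness follows from Lemma~\ref{prevent}. None to Blame holds because, if $\phi$ is true at $(\delta,\omega)$, then the profile $\delta$ gives $\phi$ positive probability. For the last axiom we use Nash's theorem~\cite{nash}: every finite game with real payoffs has a profile of independent mixed strategies in which each player's strategy is a best response.

\begin{lemma}\label{equilibrium sound}
The Equilibrium axiom is valid.
\end{lemma}
\begin{proof}
Suppose that both premises and all claims of $J$ are true. For a play, let $f_i$ be the truth value of $\chi_i$ minus $q_i$. For each positive claim $i$ fix a strategy $\sigma_i$ as in Lemma~\ref{meaning}. Let $\sigma$ be the product of the strategies of the exposed claims, and fix a profile $\gamma_0$ in its support. If there are no exposed claims, then $\gamma_0$ is the empty profile. Agents who belong to no group will always choose $d_0$.

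Consider an auxiliary game whose players are the negative claims. The pure strategies of player $j$ are the profiles of $G_j$ of cost at most $c_j$. There is at least one such profile because $\|d_0\|=0$. The payoff of $j$ is the expectation of $f_j$ when the groups of exposed claims play $\gamma_0$ and the group of each unexposed positive claim $i$ independently uses $\sigma_i$. Let $(\tau_j)$ be a Nash equilibrium of this game. For $\gamma$ in the support of $\sigma$, let $\E_\gamma$ denote expectation when the groups independently use $\gamma$, the unexposed strategies $\sigma_i$, and the strategies $\tau_j$.

Let $j$ be a negative claim. Under $\E_{\gamma_0}$, each other group either plays a fixed profile or uses an $E_i$-strategy with $E_i\subseteq T_j$. Together, the agents outside $G_j$ therefore use a $T_j$-strategy. Its cost is at most $\ell_j$ by compatibility. By Lemma~\ref{meaning}, player $j$ has a response with positive payoff. Since $\tau_j$ is a best response,
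\begin{equation}\label{neg}
\E_{\gamma_0}f_j>0\quad\mbox{for each negative claim }j.
\end{equation}
The agents outside the group of a positive claim $i$ spend at most $\ell_i$ and act independently of that group. Thus,
\begin{equation}\label{pos}
\E_\gamma f_i\ge0\quad\mbox{for each unexposed positive claim $i$ and each }\gamma.
\end{equation}
For the same reason, if $i$ is exposed, then the $\sigma$-average of $\E_\gamma f_i$ is non-negative.

Let $g(\gamma)$ be the sum of $\lambda_i\E_\gamma f_i$ over the exposed claims. We have just seen that the $\sigma$-average of $g$ is non-negative. The second premise, condition (b), and (\ref{pos}) give $g(\gamma)\le0$ for every $\gamma$. Hence $g(\gamma_0)=0$. Together with (\ref{neg}), (\ref{pos}), and condition (a), this yields $\lambda_0+\sum_i\lambda_i\E_{\gamma_0}f_i>0$, contrary to the first premise.
\end{proof}

Both inference rules preserve validity, so we obtain the following.

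\begin{theorem}\label{soundness}
If $\vdash\phi$, then $\phi$ is valid.
\end{theorem}

The appeal to Nash's theorem is essential, as a short argument shows. It uses the ``kibitzer'' construction of Borgs et al.~\cite{borgs}.

\begin{proposition}\label{converse}
The validity of item 3 of Lemma~\ref{examples} for $m+1$ agents implies Nash's theorem for $m$ players.
\end{proposition}
\begin{proof}
Take a finite game with players $1,\dots,m$ and payoffs $U_k\in[0,1]$. Add an agent $0$ who chooses a player $k$ and a pure strategy $d$ of that player. Let $r\in[-1,1]$ be the gain of $k$ from switching to $d$. The outcomes are $0,\dots,m$. Outcome $0$ has probability $(1+r)/(m+1)$, outcome $k$ has probability $(1-r)/(m+1)$, and each other outcome has probability $1/(m+1)$. All costs are zero, and a common set of actions is obtained by duplicating actions. Let the variable $\phi_a$ say that the outcome is $a$. For a rational $\eta\in(0,1)$, put $q_0=(1+m\eta)/(m+1)$ and $q_k=(1-\eta)/(m+1)$ for $k\ge1$.

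Against independent strategies of the others, a best response of player $k$ in the original game gives outcome $k$ probability at least $1/(m+1)>q_k$. So the disjuncts for $k\ge1$ are false, and the disjunct for agent $0$ is true. It provides independent strategies under which no deviation gains more than $m\eta$. A limit point of these profiles as $\eta\to0$ is a Nash equilibrium.
\end{proof}

\section{Completeness}\label{complete}

We first construct a game from a finite list of claims, and then extract such a list from a consistent formula.

\begin{definition}
A specification consists of a finite nonempty set $\Omega$, a finite set $I$ of claims, and an event $X_i\subseteq\Omega$ for each $i\in I$. A game with the set of outcomes $\Omega$ realizes the specification if each $i\in I$ satisfies the condition in Lemma~\ref{meaning}, with ``the outcome is in $X_i$'' in place of $\chi_i$.
\end{definition}
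For $x\in\mathbb R^\Omega$ put
$$h_i(x)=\sum_{\omega\in X_i}x(\omega)-q_i\sum_{\omega\in\Omega}x(\omega).$$
If $x$ is a lottery, then $h_i(x)\in[-1,1]$ is the amount by which the probability of $X_i$ exceeds $q_i$.

\begin{definition}\label{coherent}
A compatible set $J\subseteq I$ is solvable if there are non-negative rational vectors $x,y\in\mathbb R^\Omega$ with $x\ne0$ such that, for each $i\in J$,
\begin{enumerate}
\item $h_i(x)>0$ if $i$ is negative,
\item $h_i(x)\ge0$ and $h_i(y)\ge0$ if $i$ is positive and not exposed in $J$,
\item $h_i(x+y)\ge0$ if $i$ is exposed in $J$.
\end{enumerate}
A specification is coherent if all compatible subsets of $I$ are solvable.
\end{definition}

Fix a coherent specification. In the canonical game, agents vote for claims. The difficulty is that a negative claim must be honored against every strategy of its tolerated network, but may have to fail against a better connected one. The game must therefore recognize shared randomness from a single profile. To this end, agents who vote together must also name matching keys, and the other agents may blacklist a few keys. Agents with a common signal can agree on an unpredictable key, while agents without one can reliably agree only on predictable keys. This test errs with a small probability, which a positive claim cannot afford. We cancel that error exactly by mixing lotteries with signed weights.

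We begin with the lotteries to be mixed. Call a triple $(F,R,V)$ \emph{admissible} if $F\subseteq I$ consists of positive claims, $V\subseteq I$ consists of negative claims, $F\cup V$ is compatible, $R\subseteq F$, and each claim in $V$ tolerates each claim in $R$. Let $K_F$ be the cone of all $x\ge0$ such that $h_i(x)\ge0$ for all $i\in F$. Let $\Omega_F$ be the union of the supports of its vectors. A claim $i\in F$ is \emph{tight in $F$} if $h_i$ vanishes on $K_F$.

\begin{lemma}\label{lotteries}
For each admissible triple there is a rational lottery $\nu=\nu(F,R,V)$ such that
\begin{enumerate}
\item the support of $\nu$ is $\Omega_F$,
\item for $i\in R$, we have $h_i(\nu)=0$ if $i$ is tight in $F$, and $h_i(\nu)>0$ otherwise,
\item $h_j(\nu)>0$ for $j\in V$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x,y$ solve $F\cup V$. Then $x+y\in K_F$, so the support of $x$ lies in $\Omega_F$. A claim $i\in R$ is not exposed in $F\cup V$, so $h_i(x)\ge0$ and $h_i(y)\ge0$. If $i$ is tight, then $h_i(x+y)=0$, and hence $h_i(x)=0$.

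The cone $K_F$ is generated by finitely many rational vectors. Their sum $z$ has support $\Omega_F$, and $h_i(z)>0$ for every $i\in F$ that is not tight. Normalize $x+\eta z$, where $\eta>0$ is a rational small enough to preserve the inequalities $h_j(x)>0$ for $j\in V$.
\end{proof}

There are finitely many admissible triples. Choose $\epsilon\in(0,1]$ no larger than any of the numbers that Lemma~\ref{lotteries} asserts to be positive, including the nonzero probabilities $\nu(\omega)$. Next, choose $\vartheta\in(0,1)$, an integer $b$, and an integer $L$, in this order, so that
\begin{equation}\label{parameters}
|I|\,\vartheta^{1/n}\le\frac\epsilon8,\qquad b\ge\frac{n2^n}\vartheta,\qquad\frac{nb}L\le\frac\epsilon8,\qquad(2\bar u-1)^{|I|}\le1+\frac\epsilon2,
\end{equation}
where $\bar u=(1-nb/L)^{-2^n}$. The last inequality can be met because $\bar u\to1$ as $L\to\infty$. The numbers $1,\dots,L$ are called \emph{keys}. Put $\hat c_i=c_i$ if $c_i$ is finite. Otherwise let $\hat c_i$ be a positive number greater than all finite limits of claims in $I$.

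\begin{definition}
An action of the canonical game consists of
\begin{enumerate}
\item a vote, which is either an abstention or a claim of $I$ with a nonempty group,
\item a key for each nonempty set $e\subseteq\A$,
\item a blacklist of at most $b$ keys.
\end{enumerate}
The action costs $\hat c_i/|G_i|$ if its vote is $i$, and zero if it is an abstention. The action $d_0$ is a fixed abstention.
\end{definition}

\begin{definition}\label{raised}
Let $\delta\in\Delta^\A$. A claim $i\in I$ is raised if
\begin{enumerate}
\item all members of $G_i$ vote for $i$,
\item for each nonempty $e\in E_i$, all members of $e$ name the same key for $e$,
\item the agents outside $G_i$ spend at most $\ell_i$ in total.
\end{enumerate}
Let $Y_i$ be the union of the blacklists of the agents outside $G_i$. A raised claim $i$ is certified if none of the keys in item 2 belongs to $Y_i$.
\end{definition}

For a given $\delta$, let $F$ be the set of raised positive claims, $R^*$ the set of certified positive claims, and $W$ the set of certified negative claims. For $R\subseteq F$ put
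$$V_R=\{j\in W\;|\;j\mbox{ tolerates each claim in }(R\cup W)\setminus\{j\}\}.$$

\begin{lemma}
The triple $(F,R,V_R)$ is admissible for each $R\subseteq F$.
\end{lemma}
\begin{proof}
Each agent has one vote, so raised claims have disjoint groups. The group of a raised claim $j$ spends $\hat c_j$. Hence, for each raised claim $i$, the sum of $\hat c_j$ over the other raised claims is at most $\ell_i$. If $\ell_i$ is finite, this forces $\hat c_j=c_j$ for all of them. If $\ell_i=\infty$, the price condition is trivial. The conditions on toleration hold by the definition of $V_R$.
\end{proof}

\begin{definition}\label{canonical lottery}
For $i\in F$, let $u_i=(1-|Y_i|/L)^{-(|E_i|-1)}$ if $i$ is certified, and $u_i=0$ otherwise. Put
$$w_R=\prod_{i\in R}u_i\prod_{i\in F\setminus R}(1-u_i),\qquad\mu_\delta=\sum_{R\subseteq F}w_R\,\nu(F,R,V_R).$$
\end{definition}
The numbers $u_i$ are inverse-probability weights, as in~\cite{ht}. They belong to $\{0\}\cup[1,\bar u]$, so some of the $w_R$ may be negative.

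\begin{lemma}\label{weights}
Let $u_i\in\{0\}\cup[1,\bar u]$, $i\in F$, be arbitrary, let $w_R$ be defined from them as above, and let $S=\{i\in F\;|\;u_i\ne0\}$. Then $\sum_Rw_R=1$, and for any numbers $\alpha_R\in[-1,1]$,
$$\Big|\sum_Rw_R\alpha_R-\alpha_S\Big|\le\epsilon/2.$$
\end{lemma}
\begin{proof}
We have $\sum_Rw_R=\prod_i(u_i+(1-u_i))=1$. Also, $w_S\ge1$ and, by (\ref{parameters}),
$$\sum_R|w_R|=\prod_{i\in S}(2u_i-1)\le1+\epsilon/2.$$
Thus $|w_S-1|+\sum_{R\ne S}|w_R|\le\epsilon/2$.
\end{proof}

It follows that $\mu_\delta$ is a rational lottery. Indeed, its entries sum to $1$ and vanish outside $\Omega_F$. On $\Omega_F$ they are at least $\epsilon/2$, by Lemma~\ref{weights} with $\alpha_R=\nu(F,R,V_R)(\omega)$. This completes the definition of the canonical game, apart from the valuation $\pi$.

\begin{lemma}\label{positive}
The canonical game realizes each positive claim $i\in I$.
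\end{lemma}
\begin{proof}
Let all members of $G_i$ vote for $i$ and submit empty blacklists. For each nonempty $e\in E_i$, let the signal $Z_e$ be a uniformly random key, which all members of $e$ name for $e$. All their other keys are $1$. This is an $E_i$-strategy of cost $\hat c_i\le c_i$. Fix a profile of the other agents of cost at most $\ell_i$. Then $i$ is always raised. We must show that $\E\,h_i(\mu_\delta)\ge0$.

No other claim whose group meets $G_i$ is raised. The status of any remaining claim depends on the members of $G_i$ only through their costs and blacklists, which are constant. So $F$, $W$, the sets $V_R$, and the numbers $u_j$ for $j\ne i$ are all constant, and only $u_i$ is random. Claim $i$ has $|E_i|-1$ independent keys, so it is certified with probability $(1-|Y_i|/L)^{|E_i|-1}$. Hence $\E\,u_i=1$.

Each weight $w_R$ is an affine function of $u_i$. Therefore,
$$\E\,h_i(\mu_\delta)=\sum_Rw'_R\,h_i(\nu(F,R,V_R)),$$
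where $w'_R$ is computed with $u_i=1$. In particular, $w'_R=0$ unless $i\in R$. If $i$ is tight in $F$, then every term of the sum is zero by Lemma~\ref{lotteries}. Otherwise $h_i(\nu(F,R,V_R))\ge\epsilon$ whenever $i\in R$, and the sum is at least $\epsilon/2$ by Lemma~\ref{weights}.
\end{proof}

For negative claims we use the following case of Finner's inequality~\cite{finner}. Suppose that each of the events $D_1,\dots,D_m$, $m\ge2$, is determined by a subfamily of a finite family of independent random variables, and that no variable belongs to all $m$ subfamilies. Then
$$\Pr(D_1\cap\dots\cap D_m)\le\prod_{a=1}^m\Pr(D_a)^{1/(m-1)}.$$

\begin{lemma}\label{agreement}
Let $T$ be a network, and let $e\subseteq\bigcup T$ be a set with $e\notin T$. Fix a $T$-strategy. Call a key light if each member of $e$ names it for $e$ with probability at most $\vartheta$. Then the probability that all members of $e$ name the same light key for $e$ is at most $\vartheta^{1/n}$.
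\end{lemma}
\begin{proof}
Since $T$ is closed under subsets, $m=|e|\ge2$ and no signal is seen by all members of $e$. Let $p_a(k)$ be the probability that agent $a$ names key $k$ for $e$, and fix $a_0\in e$. By Finner's inequality and the inequality of arithmetic and geometric means, the probability in question is at most
$$\sum_{k\ \rm light}\ \prod_{a\in e}p_a(k)^{\frac1{m-1}}\le\vartheta^{\frac1{m-1}}\sum_k\frac1{m-1}\sum_{a\in e\setminus\{a_0\}}p_a(k)=\vartheta^{\frac1{m-1}}\le\vartheta^{1/n}.$$
\end{proof}

\begin{lemma}\label{negative}
The canonical game realizes each negative claim $j\in I$.
\end{lemma}
\begin{proof}
Fix a $T_j$-strategy of cost at most $\ell_j$. By Lemmas~\ref{lotteries} and~\ref{weights}, $h_j(\mu_\delta)\ge\epsilon/2$ whenever $j\in V_{R^*}$. If $G_j=\varnothing$, then $j$ is always certified and tolerates every claim. So $j\in V_{R^*}$ always, and we are done.

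Let $G_j\ne\varnothing$. Call a key \emph{heavy} if some agent outside $G_j$ names it for some set with probability greater than $\vartheta$. There are at most $n2^n/\vartheta\le b$ heavy keys. Since $|Y_j|\le nb$ always, some key $k$ belongs to $Y_j$ with probability at most $nb/L\le\epsilon/8$. Let all members of $G_j$ vote for $j$, name $k$ for every set, and blacklist the heavy keys. This profile costs $\hat c_j\le c_j$. Claim $j$ is always raised, and it is certified with probability at least $1-\epsilon/8$.

Consider a claim $i\ne j$ that $j$ does not tolerate. If $G_i$ meets $G_j$, then $i$ is never raised. Otherwise choose $e\in E_i\setminus T_j$, and note that $e\subseteq\overline{G_j}=\bigcup T_j$. All heavy keys belong to $Y_i$. So $i$ can be certified only if the members of $e$ name the same light key for $e$. By Lemma~\ref{agreement} and (\ref{parameters}), the probability that any such claim $i$ is certified is at most $\epsilon/8$.

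Thus $j\in V_{R^*}$ with probability at least $1-\epsilon/4$. Since $h_j(\mu_\delta)\ge-1$ always,
$$\E\,h_j(\mu_\delta)\ge(1-\epsilon/4)\,\epsilon/2-\epsilon/4>0.$$
\end{proof}

Lemmas~\ref{positive} and~\ref{negative} prove the realization theorem.

\begin{theorem}\label{realization}
Every coherent specification is realized by a game whose probabilities are rational.
\end{theorem}

We now return to the logic. Let $\Sigma$ be a finite set of formulae closed under subformulae. A \emph{type} is a subset of $\Sigma$ that respects the truth tables of $\neg$ and $\to$. A type determines the truth value of every Boolean combination of formulae in $\Sigma$.

\begin{definition}\label{blueprint}
A blueprint for $\Sigma$ is a coherent specification in which $\Omega$ is a set of types, each goal $\chi_i$ is a Boolean combination of formulae in $\Sigma$, the event $X_i$ is the set of types in $\Omega$ that make $\chi_i$ true, and the following conditions hold.
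\begin{enumerate}
\item For each $\B^{s,t,p}_H\psi\in\Sigma$, either $\P^{s,t,p}_H\psi\in I$ and each $\omega\in\Omega$ contains $\B^{s,t,p}_H\psi$ iff it contains $\psi$, or $\neg\P^{s,t,p}_H\psi\in I$ and no $\omega\in\Omega$ contains $\B^{s,t,p}_H\psi$.
\item For each $\N\psi\in\Sigma$, either each $\omega\in\Omega$ contains both $\N\psi$ and $\psi$, or $\neg\P^{0,\infty,1}_\varnothing\neg\psi\in I$ and no $\omega\in\Omega$ contains $\N\psi$.
\end{enumerate}
\end{definition}

The next proof uses Motzkin's transposition theorem~\cite{schrijver}. For rational matrices $A$ and $B$, either some rational $z\ge0$ satisfies $Az>0$ and $Bz\ge0$, or there are rational row vectors $\alpha,\beta\ge0$ with $\alpha\ne0$ and $\alpha A+\beta B\le0$.

\begin{lemma}\label{exists}
Let $\nvdash\phi$, and let $\Sigma$ be the set of subformulae of $\N\phi$. Then $\Sigma$ has a blueprint with $|I|\le|\Sigma|$ in which no type contains $\N\phi$.
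\end{lemma}
\begin{proof}
By the Truth axiom, $\neg\N\phi$ belongs to some maximal consistent set $M_0$. Let $\mathcal M$ be the family of all maximal consistent sets that contain $\{\psi\;|\;\N\psi\in M_0\}$. Since $\N$ is an S5 modality, $M_0\in\mathcal M$, all sets in $\mathcal M$ contain the same formulae of the form $\N\psi$, and $\N\psi\in M_0$ iff $\psi$ belongs to every set in $\mathcal M$. Put $\Omega=\{M\cap\Sigma\;|\;M\in\mathcal M\}$.

For each $\B^{s,t,p}_H\psi\in\Sigma$, put into $I$ whichever of $\P^{s,t,p}_H\psi$ and its negation is in $M_0$. Condition 1 follows from the Truth axiom in the first case and from Fairness in the second. For each $\N\psi\in\Sigma\setminus M_0$, put $\neg\P^{0,\infty,1}_\varnothing\neg\psi$ into $I$. This claim is in $M_0$, because $\P^{0,\infty,1}_\varnothing\neg\psi$ implies $\N\psi$ by None to Blame and S5. So condition 2 holds, and $I\subseteq M_0$.

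It remains to prove coherence. Suppose that a compatible set $J\subseteq I$ is not solvable. Apply Motzkin's theorem to the system of Definition~\ref{coherent}, writing $x\ne0$ as $\sum_\omega x(\omega)>0$. Let $\lambda_0$ be the multiplier of this inequality. Let $\lambda_i$ be the multiplier of the inequality for $h_i(x)$ or $h_i(x+y)$. Let $\lambda'_i$ be the multiplier of the inequality for $h_i(y)$ or $h_i(x+y)$, or zero if $i$ is negative. These numbers satisfy conditions (a) and (b) of the Equilibrium axiom. The columns of $x(\omega)$ and $y(\omega)$ say that the two inequalities of that axiom are true in the type $\omega$. Hence the two bracketed formulae belong to every set in $\mathcal M$, and both premises of the axiom belong to $M_0$. Then $\neg\bigwedge J\in M_0$, which contradicts $J\subseteq M_0$.
\end{proof}

\begin{lemma}\label{induction}
Suppose that a game realizes a blueprint for $\Sigma$ and that $\pi(v)$ is the set of plays $(\delta,\omega)$ with $v\in\omega$. Then $(\delta,\omega)\Vdash\psi$ iff $\psi\in\omega$, for each play and each $\psi\in\Sigma$.
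\end{lemma}
\begin{proof}
We use induction on the formula. Variables and Boolean connectives are immediate.

Consider $\B^{s,t,p}_H\psi$, and let $i$ be the claim given by condition 1 of Definition~\ref{blueprint}. By the induction hypothesis, a play satisfies $\chi_i$ iff its outcome is in $X_i$. So $i$ is true by Lemma~\ref{meaning}. By Lemma~\ref{prevent}, if $i$ is positive, then $\B^{s,t,p}_H\psi$ holds at exactly the plays at which $\psi$ holds. If $i$ is negative, it holds at no play. Both cases agree with condition 1.

Consider $\N\psi$. Under the first alternative of condition 2, the formula $\psi$ holds at all plays by the induction hypothesis. Under the second, the claim $\neg\P^{0,\infty,1}_\varnothing\neg\psi$ is true, as above. It says that some profile gives $\neg\psi$ positive probability, so $\N\psi$ is false. Both cases agree with condition 2.
\end{proof}

\begin{theorem}\label{completeness}
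If $\nvdash\phi$, then $\phi$ is false at some play of some game.
\end{theorem}
\begin{proof}
Take the blueprint of Lemma~\ref{exists} and realize it by Theorem~\ref{realization}. By Lemma~\ref{induction}, the formula $\N\phi$ is false in this game.
\end{proof}

The proof uses only the modalities that occur in $\phi$ and the modality $\B^{0,\infty,1}_\varnothing$. Hence any set of modalities that includes $\N$ and $\B^{0,\infty,1}_\varnothing$ is completely axiomatized by the instances of the axioms in its own language. This covers, for example, the logic of crowds alone and the logic of teams alone.

No sound finitary system is \emph{strongly} complete. The set $\{\P^{0,\infty,p}_\varnothing v\;|\;p<1/2\}\cup\{\neg\P^{0,\infty,1/2}_\varnothing v\}$ is unsatisfiable, although all its finite subsets are satisfiable. A similar obstacle is noted in~\cite{nr}.

\section{Consequences}\label{consequences}

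The realization theorem shows that the minimax law depends entirely on both sides being teams. Large gaps between two crowds were found by Schulman and Vazirani~\cite{sv}. The same happens as soon as either side lacks a signal common to all its members.

\begin{corollary}
Let $H$ and $H'$ be networks on complementary nonempty coalitions. The formula $\P^{\infty,\infty,p}_Hv\vee\P^{\infty,\infty,p'}_{H'}\neg v$ is valid iff both networks are teams and $p+p'\le1$.
\end{corollary}
\begin{proof}
The negations of the two disjuncts are compatible iff both networks are teams. If they are compatible and $p+p'\le1$, apply the Equilibrium axiom with $\lambda_0=0$, $\lambda_i=1$, and $\lambda'_i=0$. Otherwise take two outcomes, one for each truth value of $v$. Each claim alone is solvable, and the pair is solvable if $p+p'>1$. So the specification is coherent, and Theorem~\ref{realization} gives a counterexample.
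\end{proof}

Chance moves can be removed at the price of one more axiom:
\begin{center}
Determinism: $i\to\P^{0,\ell_i,1}_\varnothing\neg\chi_i$, where $i$ is a claim with $G_i=\varnothing$.
\end{center}

\begin{theorem}\label{deterministic}
A formula holds at all plays of all deterministic games iff it is derivable in the system extended by the Determinism axiom.
\end{theorem}
\begin{proof}
A true claim with an empty group gives its goal positive probability under each profile of cost at most $\ell_i$. In a deterministic game this probability is $1$, so the axiom is sound.

For completeness, repeat the proof of Lemma~\ref{exists} in the extended system. For each claim in $I$ with an empty group, also add to $I$ the conclusion of the Determinism axiom. We still have $I\subseteq M_0$, so we obtain a blueprint. Realize it by a game whose probabilities are multiples of $1/m$. We replace chance by a jointly controlled lottery~\cite{am}. For each $\delta$, choose a map $g_\delta:\mathbb Z_m\to\Omega$ that sends the uniform distribution to $\mu_\delta$. In the new game, each agent $a$ chooses an old action, at its old cost, and a residue $r_a\in\mathbb Z_m$. The outcome is $g_\delta(\sum_ar_a)$.

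If the group of a claim is nonempty, one of its members can choose a residue privately and uniformly. This restores the old lotteries, whatever the others do. Positive claims with nonempty groups are therefore preserved. For a negative claim with a nonempty group, forget the opponents' residues and take the old response to the resulting strategy. This response succeeds with a uniform residue, and so it succeeds with some fixed residue. Finally, let $G_i=\varnothing$. By the added claims, each old lottery $\mu_\delta$ with $\|\delta\|\le\ell_i$ is supported in $X_i$. Thus $X_i$ has probability $1$ under the corresponding new profiles, and $i$ is preserved. Now apply Lemma~\ref{induction}.
\end{proof}

The next result adapts the small-model argument of~\cite{fhm}.

\begin{theorem}
For each fixed set of agents, satisfiability is NP-complete.
\end{theorem}
\begin{proof}
The logic contains propositional logic, which gives hardness. By Theorems~\ref{soundness} and~\ref{realization} and Lemmas~\ref{exists} and~\ref{induction}, a formula $\phi$ is satisfiable iff the set $\Sigma$ of subformulae of $\N\neg\phi$ has a blueprint in which no type contains $\N\neg\phi$. Moreover, $I$ can be taken to consist of the at most $|\Sigma|$ claims required by Definition~\ref{blueprint}.

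A compatible set has at most $n$ claims with nonempty groups. Given these claims, there is a largest compatible subset of $I$ with the same such claims: add every claim with an empty group whose limit is at least their total price. Adding these claims does not change which claims are exposed. So it suffices to check the solvability of these largest sets, and there are at most $(|I|+1)^n$ of them.

By Carath\'eodory's theorem for cones, each vector $x$ or $y$ in a solution can be replaced by one with at most $|I|+1$ nonzero entries, the same sum, and the same values of all $h_i$. Delete from $\Omega$ the types that occur in none of these supports. The result is a blueprint of polynomial size. It can be guessed and then verified by linear programming.
\end{proof}

Finally, consider \emph{multi-state systems}, the models of probabilistic alternating-time logic. Such a system has a finite set of states, a valuation of the variables on states, and, at each state, a game whose outcomes are the states. The \emph{next-time language} has Boolean connectives and primitive modalities $\P^{s,t,p}_H$. The formula $\P^{s,t,p}_H\phi$ holds at a state if condition $(*)$ holds in the game at that state, with $\phi$ evaluated at the next state. The \emph{Equilibrium rule} infers $\neg\bigwedge J$ from the two bracketed formulae of the Equilibrium axiom, under the same side conditions.

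\begin{theorem}
Propositional tautologies, Modus Ponens, and the Equilibrium rule derive exactly the next-time formulae that hold at all states of all multi-state systems.
\end{theorem}
\begin{proof}
The proof of Lemma~\ref{equilibrium sound} shows that the rule is sound. Let $\phi$ be underivable, and let $\Sigma$ be the set of its subformulae. Take as states the sets $M\cap\Sigma$, where $M$ ranges over all maximal consistent sets, and let a variable hold at the states that contain it. For a state $\omega$, let $I_\omega$ consist of the formulae $\P^{s,t,p}_H\psi\in\omega$ and the negations of the formulae of this form in $\Sigma\setminus\omega$. Define the events $X_i$ as in Definition~\ref{blueprint}.

Suppose that a compatible set $J\subseteq I_\omega$ is not solvable. As in Lemma~\ref{exists}, Motzkin's theorem gives two bracketed formulae that belong to all maximal consistent sets and are therefore derivable. The rule then derives $\neg\bigwedge J$, which contradicts the consistency of $I_\omega$. So Theorem~\ref{realization} provides a game for each state $\omega$ that realizes $I_\omega$. By induction and Lemma~\ref{meaning}, a formula of $\Sigma$ holds at a state iff it belongs to that state. Some state omits $\phi$.
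\end{proof}

\section{Conclusion}\label{conclusion}

We have axiomatized blameworthiness in finite games when it is graded by the cost of prevention, the probability of prevention, and the signals that a coalition shares. One axiom schema accounts for the interaction of the three, and it rests on the existence of Nash equilibria. Two questions remain open here. The first is to add strict thresholds, ``with probability greater than $p$''. Their negations leave no margin for the error in Lemma~\ref{negative}. The second is to replace the worst-case cost of a strategy by its expected cost.

\end{document}
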